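# One-Way LOCC Test for Invariant Properties of Mixed and Multipartite Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Zhang proved that a property of bipartite pure states that is invariant under all unitaries on Bob's part has an optimal tester on Alice's part. We extend this theorem beyond each of its three hypotheses, allowing every invariant party one classical message to Alice. Let $N$ be the sample complexity with global measurements.

- **Mixed states.** Every property that is unitarily invariant on Bob's part has a one-way LOCC tester with $O(N^4)$ samples, in all dimensions. Some such properties need $\Omega(N^{9/4})$ samples under any LOCC protocol.
- **Smaller groups.** For pure states, we determine exactly which symmetry groups let one-way LOCC reproduce every invariant tester without loss. Invariance under diagonal phases already suffices.
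- **More parties.** For tripartite pure states with invariance on two parts, one-way LOCC reproduces every tester with the same $N$ samples and error $O(N^{-1/2})$. For $k\ge4$ parties, LOCC may need $\Omega(N^{(k+1)/4})$ samples.

We also replace the constant factor in their robust theorem by an additive constant, which cannot be dropped.

## 1 Introduction

A property $\mathcal P=(\mathcal P^{\rm yes},\mathcal P^{\rm no})$ is a pair of disjoint sets of states, and a tester must tell them apart from independent samples. When the samples are split between laboratories, a general tester needs quantum communication. Symmetry can remove this need. The local test theorem [CWZ24, Theorem 1.1] states that, for bipartite pure states,

$$\mathcal P\text{ is unitarily invariant on B}\ \Longrightarrow\ \text{some sample-optimal tester acts on A only}.$$

Alice alone is not enough once a hypothesis is dropped. She cannot distinguish maximally entangled states from the maximally mixed state. She cannot see whether two other parties are entangled with each other. She cannot distinguish $|00\rangle$ from $|01\rangle$, although this task is invariant under diagonal unitaries on B.

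A classical message repairs all three examples. This paper studies how far that repair goes.

### 1.1 Motivations

**Mixed states.** The robust theorem of [CWZ24] allows mixed no-instances but requires pure yes-instances. It therefore excludes separability and other properties of mixed-state entanglement.

**Question 1** ([CWZ24, Section 1.5, item 2]). Does invariance on one part give an efficient canonical tester, with locality constraints, for arbitrary mixed states?

**Smaller groups.** Bob may lack only a phase reference, rather than a whole basis.

**Question 2.** Which subgroups of the unitary group make quantum communication unnecessary?

**More parties.** The local test theorem cannot be iterated, because discarding a party destroys purity.

**Question 3** ([CWZ24, Section 1.5, item 6]). Is there a multipartite version?

**The constant factor.** The robust theorem is optimal only up to a multiplicative constant.

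**Question 4** ([CWZ24, Section 1.5, item 1]). Is that loss necessary?

### 1.2 Our Results

A $(c,s)$-tester accepts yes-instances with probability at least $c$, and no-instances with probability at most $s$.

**Definition 1.1** (One-way testers). A tester is *one-way* if every party except Alice measures its own systems, possibly using shared randomness, and sends the result to Alice. Alice then measures her systems and decides.

Write $\mathsf S_{c,s}\le\mathsf S^{\rm LOCC}_{c,s}\le\mathsf S^{\to}_{c,s}$ for the sample complexities of global, LOCC and one-way testers. We omit the subscripts when $(c,s)=(2/3,1/3)$. Implicit constants never depend on the dimensions.

#### 1.2.1 Mixed states

**Theorem 1.1** (Theorem 3.1 restated). Let $\mathcal P$ be a property of mixed states on $\mathcal H_A\otimes\mathbb C^d$. If $\mathcal P$ is unitarily invariant on B, then
$$\mathsf S^\to(\mathcal P)=O(\mathsf S(\mathcal P)^4).$$
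Without any invariance, $\mathsf S^\to(\mathcal P)=O(d\,\mathsf S(\mathcal P)^2)$. In both cases, Bob's measurement depends only on $d$ and the number of samples.

**Theorem 1.2** (from Theorem 6.1). For every $N$, some property of bipartite mixed states, unitarily invariant on both parts, has $\mathsf S=O(N)$ and $\mathsf S^{\rm LOCC}=\Omega(N^{9/4})$. Moreover, the bound $O(d\,\mathsf S^2)$ for general properties is tight.

This answers Question 1 for LOCC. A canonical tester exists at polynomial cost, and a polynomial cost is unavoidable.

#### 1.2.2 Smaller symmetry groups

Let $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W^d_\lambda$ be the Schur–Weyl decomposition, and put $f_\lambda=\dim\mathcal V_\lambda$. Call a closed subgroup $G\le\mathbb U_d$ *$N$-admissible* if, for every $\lambda\vdash N$, each irreducible representation of $G$ occurs in $\mathcal W^d_\lambda$ at most $f_\lambda$ times.

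**Theorem 1.3** (from Theorem 4.1 and Proposition 4.2). The following are equivalent.

1. $G$ is $N$-admissible.
2. For every $\mathcal H_A$, every $N$-sample tester invariant under $G$ on B has the same acceptance probabilities on pure states as some $N$-sample one-way tester.

The diagonal unitaries, the real orthogonal group and $\mathbb U_{d_1}\otimes\mathbb U_{d_2}$ are admissible for all $N$. A property of pure states invariant under one of them has $\mathsf S^\to_{c,s}=\mathsf S_{c,s}$ for all $c,s$.

For $G=\mathbb U_d$, the message in our protocol is redundant and the local test theorem is recovered.

#### 1.2.3 Multipartite states

**Theorem 1.4** (from Theorem 5.1). Let $\mathcal P$ be a property of tripartite pure states, unitarily invariant on B and on C separately. Every $(c,s)$-tester with $N$ samples yields a one-way $(c-\varepsilon_N,s+\varepsilon_N)$-tester with $N$ samples, where $\varepsilon_N=O(N^{-1/2})$. In particular, $\mathsf S^\to(\mathcal P)=O(\mathsf S(\mathcal P))$.

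**Theorem 1.5** (Theorem 6.2 restated). Fix $k\ge4$. For every $N$, some property of $k$-partite pure states, unitarily invariant on each part except A, has $\mathsf S=O(N)$ and $\mathsf S^{\rm LOCC}=\Omega(N^{(k+1)/4})$.

Thus, with invariance on all parts but one, LOCC is optimal up to a constant factor exactly when there are at most three parties. This answers Question 3 in that setting.

It also follows that purified samples do help LOCC testers, although they never help global ones [CWZ24]. The property in Theorem 1.2 becomes testable with $O(N)$ samples when a third party holds the purifying system.

#### 1.2.4 Robust version

**Theorem 1.6** (proved in Section 7). Let $\mathcal P$ be a property of bipartite mixed states, unitarily invariant on B, whose yes-instances are pure. For $0<s<c\le1$,
$$\mathsf S^\to_{c,s}(\mathcal P)\le\mathsf S_{c,s}(\mathcal P)+2\lceil 8/(3s)\rceil .$$
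In particular, $\mathsf S^\to\le\mathsf S+16$. The general inequality fails without an additive term.

### 1.3 Techniques

**Mixed states.** We measure progress by the least mean-square error for estimating the correct answer. If one more unmeasured $D$-dimensional system lowers this error by $\gamma$, then its measurement outcome lowers it by $\Omega(\gamma^2/D)$. A hybrid argument then trades $N$ unmeasured systems for $O(DN^2)$ measured ones. Invariance lets Bob compress $M$ samples to local dimension $D=O(\sqrt M)$, whatever their rank. The requirement $M\gtrsim\sqrt M\,N^2$ gives $M=O(N^4)$.

**Pure states.** The vector $|\psi\rangle^{\otimes N}$ is fixed by permutations. Hence a rank-one measurement on Bob's side disturbs it only through the permutation averages of its effects. If these averages are scalar, Alice can undo the measurement and obtain the whole state. With two separated helpers the effects must be products. Their averages are then nearly scalar, with variance controlled by a Kronecker coefficient divided by $f_\lambda$.

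### 1.4 Related Work

#### 1.4.1 Comparison with local tests and self-teleportation

The theorem of [CWZ24] extends [SW22, Theorem 5.2]. Later work turned it into a random purification channel [TWZ25], and extended it to symmetric purifications [WW25] and to channels [CYZ25]. Those results simulate a purifying system from the remaining one. In our settings Alice's marginal does not determine the answer, so no such simulation exists.

The closest precursor of Sections 4 and 5 is Matsumoto's self-teleportation [Mat07]. It assumes no symmetry and transfers the blocks with $\dim\mathcal W_\lambda^d\le f_\lambda$. It succeeds asymptotically for entangled bipartite pure states of fixed dimension. Admissibility is a version of that condition relative to a group. Our guarantees are uniform in the state and the dimension.

For mixed states, single-shot data-hiding bounds [LPW18] lose a factor of the dimension of Bob's whole register, which is exponential in $N$.

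#### 1.4.2 Earlier tools

Our compression map is the dimension reduction of [YSM23, LT26], which we apply without a rank promise. The optimal mean-square estimator is Personick's [Per71]. Lemma 3.2 uses the classical-shadow estimator [HKP20] with operator coefficients. Conditioning on a suitable number of measured systems is familiar from de Finetti arguments [BH13].

Recovery by polar decomposition is from [GW03]. Random measurements by helpers appear in [HOW07], and invariant vectors of several symmetric-group representations are used for entanglement concentration in [BM17]. Our lower bounds build on Werner-state data hiding [EW02] and distributed inner product estimation [ALL22].

### 1.5 Discussion

Three questions remain open.

1. We do not determine the optimal exponent for mixed states. It lies between $9/4$ and $4$.
2. Theorem 1.4 is approximate and need not preserve perfect completeness. Can its error be removed?
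3. Is the LOCC overhead polynomial for every fixed number of parties?

### 1.6 Organization

Section 2 fixes notation. Sections 3, 4 and 5 construct the testers for mixed states, smaller groups and three parties. Section 6 proves the lower bounds, and Section 7 treats the robust version.

## 2 Preliminaries

### 2.1 Notations

All spaces are finite-dimensional. Operator inequalities refer to the positive semidefinite order, and $\|\cdot\|$ is the operator norm. We write $\psi=|\psi\rangle\langle\psi|$ for a pure input state.

An $N$-sample tester is an operator $0\le T\le I$ that accepts $\rho$ with probability $\operatorname{tr}T\rho^{\otimes N}$. If $T$ is LOCC, then $T$ and $I-T$ are sums of products of positive operators.

### 2.2 Basic Representation Theory

We take each $\mathcal V_\lambda$ to be a real orthogonal representation of $\mathbb S_N$, with character $\chi_\lambda$. We write $\pi$ for the action of a permutation, and $\mathbb E_\pi$ for the uniform average.

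The space $\mathcal V_\lambda\otimes\mathcal V_\mu$ has nonzero invariant vectors only if $\lambda=\mu$. They are then the multiples of the maximally entangled unit vector $|\Phi_\lambda\rangle$. The Kronecker coefficient
$$g(\lambda,\mu,\nu)=\mathbb E_\pi\,\chi_\lambda(\pi)\chi_\mu(\pi)\chi_\nu(\pi)$$
is the multiplicity of $\mathcal V_\lambda$ in $\mathcal V_\mu\otimes\mathcal V_\nu$.

**Fact 2.1** (see [OW15]). Measure the Schur–Weyl label $\lambda$ on $\sigma^{\otimes M}$. Its number of rows is distributed as the length of the longest strictly decreasing subsequence of $M$ independent letters drawn from the spectrum of $\sigma$. The letters may be ordered arbitrarily.

**Fact 2.2** (see [Ras77]). If $f_\lambda>1$ and $\lambda\ne(2,2)$, then $f_\lambda\ge N-1$. For large $N$, if the first row and first column of $\lambda$ both have at most $N-3$ boxes, then $f_\lambda\ge N(N-1)(N-5)/6$.

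**Fact 2.3** ([LS08]; see also [TT24, Theorem 1.3 and Example 1.4(c)]). Let $F(\pi)=\max\{1,\operatorname{fix}(\pi)\}$, where $\operatorname{fix}$ counts fixed points. For every $\epsilon>0$ and all large $N$, every $\lambda\vdash N$ and $\pi\in\mathbb S_N$ satisfy
$$|\chi_\lambda(\pi)|\le f_\lambda^{\,1-\delta(\pi)+\epsilon},\qquad \delta(\pi)=\frac{\ln(N/F(\pi))}{2\ln N}.$$

## 3 One-Way Tester for Bipartite Mixed States

**Theorem 3.1.** Suppose a property of states on $\mathcal H_A\otimes\mathbb C^d$ has an $N$-sample tester with error at most $1/100$. Then it has a one-way tester with error at most $0.3$ and $2000\,dN^2$ samples. If it is unitarily invariant on B, then $(100N)^4$ samples also suffice. Bob's measurement depends only on $d$ and the number of samples.

Majority voting gives such an $N=O(\mathsf S(\mathcal P))$, so Theorem 1.1 follows.

### 3.1 Construction (Proof of Theorem 3.1)

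For each $D$, fix a finitely supported random unit vector $x\in\mathbb C^D$ such that $\mathbb E|x\rangle\langle x|^{\otimes3}$ equals its Haar average. One exists by Carathéodory's theorem. The *design measurement* has effects $D\Pr[x]\,|x\rangle\langle x|$. Denote its outcome register by $X$.

Let $M$ be the number of samples. In the general case, put $D=d$. In the invariant case, put $D=\min\{d,\lceil4\sqrt M\rceil\}$. Bob acts as follows.

1. If $D=d$, he does nothing. Otherwise he measures $\lambda\vdash M$. If $\lambda$ has at most $D$ rows, he keeps $\mathcal V_\lambda$ and replaces $\mathcal W_\lambda^d$ by the maximally mixed state of $\mathcal W_\lambda^D$. If it has more rows, he prepares the maximally mixed state of $(\mathbb C^D)^{\otimes M}$.
2. He applies the design measurement to each of his $M$ systems and sends all outcomes.

Let $\mathcal R$ be the channel in Step 1. It commutes with permutations of the samples.

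We use the following potential. Let $\Omega_+,\Omega_-\ge0$ be operators on a system $E$ with total trace one. For Hermitian $H$, put
$$R(H)=\operatorname{tr}\Omega_+(I-H)^2+\operatorname{tr}\Omega_-(I+H)^2,\qquad r(E)=\min_HR(H).$$
Then $0\le r(E)\le1$, and discarding a subsystem cannot decrease $r$.

Define the error of a test $T$ as $\operatorname{tr}\Omega_+(I-T)+\operatorname{tr}\Omega_-T$. Taking $H=2T-I$ shows that $r(E)$ is at most four times this error. Conversely, the projector onto the nonnegative eigenspace of $H$ has error at most $R(H)$.

Fix a finitely supported prior $q$ on $\mathcal P^{\rm yes}\cup\mathcal P^{\rm no}$. Let $\Omega_+$ and $\Omega_-$ be the sums of $q(\rho)(\mathrm{id}\otimes\mathcal R)(\rho^{\otimes M})$ over the yes-instances and the no-instances, respectively.

By Lemma 3.4, some test on the first $N$ pairs has error at most $1/50$. When $D=d$, the original tester serves. Lemma 3.3 now gives
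$$r(A^MX^M)\le0.08+N\sqrt{96D/M}\le0.3 .$$
For the last step, use either $D=d$ and $M=2000dN^2$, or $D\le5\sqrt M$ and $M=(100N)^4$.

So for every prior, Alice has a test on $A^MX^M$ with average error at most $0.3$. Bob's measurement is fixed, Alice's tests form a compact convex set, and the error is affine in both the test and the prior. By the minimax theorem, a single test has error at most $0.3$ on every instance. ∎

### 3.2 Value of a Measured System

**Lemma 3.2.** Let $\Omega_\pm$ act on $EB$, where $\dim B=D$. Let $X$ be the outcome of the design measurement on $B$. Then
$$r(E)-r(EX)\ge\frac{(r(E)-r(EB))^2}{48D}.$$

*Proof.* **The optimal estimator.** Put $\Sigma=\Omega_++\Omega_-$ and $\Delta=\Omega_+-\Omega_-$. Then
$$R(H)=1-2\operatorname{tr}\Delta H+\operatorname{tr}\Sigma H^2.$$
Since $-\Sigma\le\Delta\le\Sigma$, the integral
$$H_{EB}=2\int_0^\infty e^{-t\Sigma}\Delta e^{-t\Sigma}\,dt$$
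converges and has norm at most one. It solves $\Sigma H_{EB}+H_{EB}\Sigma=2\Delta$. Hence $R(H_{EB}+K)=R(H_{EB})+\operatorname{tr}\Sigma K^2$ for Hermitian $K$, and $H_{EB}$ is optimal.

Define $H_E$ in the same way from the marginals on $E$. Set
$$H=H_E\otimes I,\qquad \Gamma=\Delta-\tfrac12(\Sigma H+H\Sigma),\qquad K'=H_{EB}-H.$$
Then $\operatorname{tr}_B\Gamma=0$ and $\Gamma=\frac12(\Sigma K'+K'\Sigma)$. Therefore
$$\gamma:=r(E)-r(EB)=\operatorname{tr}\Sigma K'^2=\operatorname{tr}\Gamma K'.$$
The operator $K=K'-(\operatorname{tr}_BK'/D)\otimes I$ satisfies $\operatorname{tr}_BK=0$, $\|K\|\le4$ and $\operatorname{tr}\Gamma K=\gamma$.

**A measured substitute for $K$.** Write $K=\sum_{ij}K_{ij}\otimes|i\rangle\langle j|$. Define the operator $k(x)=(D+1)\langle x|K|x\rangle$ on $E$. The second and third Haar moments, together with $\operatorname{tr}_BK=0$, give
$$D\,\mathbb E\big[k(x)\otimes|x\rangle\langle x|\big]=K, \tag{1}$$
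$$D\,\mathbb E\big[k(x)^2\otimes|x\rangle\langle x|\big]=\frac{D+1}{D+2}\Big(\operatorname{tr}_B(K^2)\otimes I+K^2+\widetilde K\Big), \tag{2}$$
where $\widetilde K=\sum_{ijl}K_{lj}K_{il}\otimes|i\rangle\langle j|$.

For a unit vector $\xi=\sum_i\xi_i\otimes|i\rangle$, Cauchy–Schwarz gives
$$|\langle\xi,\widetilde K\xi\rangle|=\Big|\sum_{ijl}\langle K_{jl}\xi_i,K_{il}\xi_j\rangle\Big|\le\sum_{ijl}\|K_{jl}\xi_i\|^2=\sum_{il}\|K(\xi_i\otimes|l\rangle)\|^2\le D\|K\|^2.$$
So the operator in (2) has norm at most $(2D+1)\|K\|^2\le48D$.

On outcome $x$, use the estimator $H_E+t\,k(x)$. By (1) and (2), its value of $R$ is at most
$$r(E)-2t\operatorname{tr}\Gamma K+48Dt^2.$$
Taking $t=\gamma/(48D)$ proves the lemma. ∎

### 3.3 Technical Lemmas

**Lemma 3.3.** Let $\Omega_\pm$ on $(AB)^M$ be invariant under permutations of the pairs, with $\dim B=D$ and $M\ge2N$. Then
$$r(A^MX^M)\le r(A^MB^N)+N\sqrt{96D/M}.$$

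*Proof.* Let $r(n,l)$ be the potential given $A^M$, any $n$ of Bob's systems, and the outcomes from $l$ others. By symmetry, the choice of systems does not matter. Put $L=M-N$. For $0\le n<N$ and $0\le l<L$, Lemma 3.2 gives
$$\big(r(n,l)-r(n+1,l)\big)^2\le48D\big(r(n,l)-r(n,l+1)\big).$$
The right side telescopes in $l$, so its sum over $n$ and $l$ is at most $48DN$. Hence some $l$ satisfies
$$\sum_{n<N}\big(r(n,l)-r(n+1,l)\big)^2\le48DN/L.$$
By Cauchy–Schwarz, $r(0,l)-r(N,l)\le N\sqrt{48D/L}$. Finally, $r(0,M)\le r(0,l)$, $r(N,l)\le r(N,0)$ and $L\ge M/2$. ∎

**Lemma 3.4.** Suppose the property is unitarily invariant on B and $D=\lceil4\sqrt M\rceil<d$. Some test on the first $N$ pairs of $(\mathrm{id}\otimes\mathcal R)(\rho^{\otimes M})$ has error at most $1/100+2^{-4\sqrt M}$ on every instance $\rho$.

*Proof.* Average the given tester over $U_B^{\otimes N}$. This preserves its error bound. By Schur–Weyl duality, the result has the form $T=\sum_{\pi\in\mathbb S_N}T_\pi\otimes\pi_B$.

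Let $T'$ be the same expression with Bob's dimension equal to $D$. It is the restriction of $T$ along $\mathbb C^D\subset\mathbb C^d$, so $0\le T'\le I$.

Regard both operators as acting on $M$ pairs. On Bob's block $\lambda\vdash M$, they act identically on $\mathcal H_A^{\otimes M}\otimes\mathcal V_\lambda$ and trivially on $\mathcal W_\lambda$. Their acceptance probabilities therefore differ by at most the probability that $\lambda$ has at least $j=D+1$ rows. By Fact 2.1 and a union bound, this is at most
$$\binom Mj\frac1{j!}\le\Big(\frac{e^2M}{j^2}\Big)^j\le2^{-4\sqrt M}.\qquad∎$$

## 4 Optimal One-Way Tester for Smaller Symmetry Groups

For a closed group $G\le\mathbb U_d$, define
$$\omega_\psi=\int_G(U_B\psi U_B^\dagger)^{\otimes N}\,dU.$$
A $G$-invariant tester accepts $\omega_\psi$ and $\psi^{\otimes N}$ with the same probability. Any tester for a $G$-invariant property can be made invariant by averaging. It is therefore enough to deliver $\omega_\psi$ to Alice.

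**Theorem 4.1.** If $G$ is $N$-admissible, a one-way protocol turns $\psi^{\otimes N}$ into $\omega_\psi$, held entirely by Alice, for every pure $\psi$. Otherwise, for large $\dim\mathcal H_A$, some $G$-invariant $N$-sample tester differs on pure states from every $N$-sample one-way tester.

### 4.1 Construction (Proof of Theorem 4.1)

Decompose Bob's space under $\mathbb S_N\times G$ as
$$(\mathbb C^d)^{\otimes N}=\bigoplus_\tau\mathcal Z_\tau\otimes\mathcal Y_\tau,\qquad\mathcal Z_\tau=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathbb C^{m(\tau,\lambda)}.$$
Here the $\mathcal Y_\tau$ are inequivalent irreducible representations of $G$, and $m(\tau,\lambda)$ is the multiplicity of $\mathcal Y_\tau$ in $\mathcal W_\lambda^d$.

**The protocol.** Bob measures $\tau$ and discards $\mathcal Y_\tau$. Since $|\psi\rangle^{\otimes N}$ is fixed by permutations, the remaining unnormalized state $\sigma_\tau$ is supported on the $\mathbb S_N$-invariant subspace of $\mathcal H_A^{\otimes N}\otimes\mathcal Z_\tau$. By Schur's lemma,
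$$\omega_\psi=\bigoplus_\tau\sigma_\tau\otimes\frac{I}{\dim\mathcal Y_\tau}. \tag{3}$$

Admissibility lets us define
$$w_0=\bigoplus_\lambda\sqrt{f_\lambda}\sum_{j=1}^{m(\tau,\lambda)}|j\rangle|j\rangle\in\mathcal Z_\tau .$$
Schur's lemma gives $\mathbb E_\pi\,\pi|w_0\rangle\langle w_0|\pi^{-1}=I$. Bob performs the measurement with effects $\pi|w_0\rangle\langle w_0|\pi^{-1}/N!$ and sends $(\tau,\pi)$. Lemma 4.3 applies with $M_w=I$, so Alice recovers $\sigma_\tau$ exactly. She then prepares (3).

**The converse.** Suppose $m=m(\tau,\lambda)>f_\lambda$. Choose finitely many projectors $Q_j$ on $\mathbb C^m$ whose common commutant is scalar. For large $\dim\mathcal H_A$, choose orthonormal vectors $a_j$ in Alice's space $\mathcal W_\lambda$. The tester
$$T=\sum_j|a_j\rangle\langle a_j|\otimes I_{\mathcal V_\lambda\otimes\mathcal V_\lambda}\otimes Q_j\otimes I_{\mathcal Y_\tau}$$
is $G$-invariant.

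Suppose a one-way tester agrees with $T$ on pure states. After refining Bob's measurement, write it as $\int E_x\otimes|b_x\rangle\langle b_x|\,dx$. The operators $\psi^{\otimes N}$ span all operators on the symmetric subspace, so both testers have the same compression to that subspace.

Fix a unit vector $y\in\mathcal Y_\tau$. For $z\in\mathbb C^m$, the vector $a_j\otimes\Phi_\lambda\otimes z\otimes y$ is symmetric. Applying $\langle b_x|$ maps it to $a_j\otimes K_xz$, where $K_x:\mathbb C^m\to\mathcal V_\lambda$ does not depend on $j$. With $E_{x,j}=\langle a_j|E_x|a_j\rangle$, we obtain
$$\int K_x^\dagger E_{x,j}K_x\,dx=Q_j,\qquad\int K_x^\dagger(I-E_{x,j})K_x\,dx=I-Q_j.$$
Almost everywhere, these positive integrands are supported on $Q_j$ and $I-Q_j$, respectively. Their sum $K_x^\dagger K_x$ thus commutes with every $Q_j$, and is scalar. Its rank is at most $f_\lambda<m$, so it is zero. This contradicts $\int K_x^\dagger K_x\,dx=I$. ∎

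For $G=\mathbb U_d$ we have $\mathcal Z_\tau=\mathcal V_\lambda$, and the invariant subspace is $\mathcal W_{\lambda,A}\otimes\Phi_\lambda$. Alice can then read $\lambda$ and prepare $\sigma_\tau$ unaided. This is the local test theorem.

### 4.2 Admissible Groups

**Proposition 4.2.** The diagonal unitaries, the real orthogonal group and $\mathbb U_{d_1}\otimes\mathbb U_{d_2}$ are $N$-admissible for all $N$.

*Proof.* A representation generated by one vector is a quotient of the regular representation. It therefore contains $\mathcal V_\lambda$ at most $f_\lambda$ times. For diagonal unitaries, $\mathcal Z_\tau$ is generated by one computational basis string.

For the orthogonal group, we use Weyl's decomposition [Wey46, Chapter V]. The traceless tensors of order $N-2j$ form a sum of spaces $\mathcal V_\mu\otimes\mathcal Y_\mu$ with $\mu\vdash N-2j$. The nonzero $\mathcal Y_\mu$ are irreducible and pairwise inequivalent, also across different $j$. The full tensor power is spanned by permutations of the spaces $(\sum_i|ii\rangle)^{\otimes j}\otimes\mathcal V_\mu\otimes\mathcal Y_\mu$. Thus $\mathcal Z_\tau$ is generated by one irreducible $\mathcal V_\mu$, and hence by any nonzero vector in it.

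For the product group, $\mathcal Z_\tau=\mathcal V_\mu\otimes\mathcal V_\nu$. Assume $f_\mu\le f_\nu$. Counting dimensions in $\mathcal V_\lambda\otimes\mathcal V_\mu$ gives $g(\lambda,\mu,\nu)f_\nu\le f_\lambda f_\mu$, so $g(\lambda,\mu,\nu)\le f_\lambda$. ∎

### 4.3 Technical Lemmas

**Lemma 4.3.** Let $\mathcal Z$ be a unitary representation of $\mathbb S_N$. Let $\sigma$ be supported on the invariant subspace $\mathcal J$ of $\mathcal H_A^{\otimes N}\otimes\mathcal Z$. Let $w\in\mathcal Z$ be a random vector with $\mathbb E|w\rangle\langle w|=I$, and put
$$M_w=\mathbb E_\pi\,\pi|w\rangle\langle w|\pi^{-1}.$$
Suppose $\mathcal Z$ is measured with the effects $|w\rangle\langle w|$, weighted by the law of $w$, and Alice is told the outcome. By an operation independent of $\sigma$, she can prepare $\mathbb E\sqrt{M_w}\,\sigma\sqrt{M_w}$.

*Proof.* The Kraus operator is $K_w=(I\otimes\langle w|)|_{\mathcal J}$. Conjugating $I\otimes|w\rangle\langle w|$ by a simultaneous permutation does not change its compression to $\mathcal J$. Also, $I\otimes M_w$ preserves $\mathcal J$. Hence $K_w^\dagger K_w=(I\otimes M_w)|_{\mathcal J}$.

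The polar decomposition gives $K_w=V_w\sqrt{M_w}$ for a partial isometry $V_w$. Alice applies $V_w^\dagger$, extended arbitrarily to a channel. ∎

## 5 One-Way Tester for Tripartite Pure States

Now $\omega_\psi$ denotes the average over independent unitaries on B and C. Put
$$\kappa_N=\max\{g(\lambda,\mu,\nu)/f_\lambda:\ \lambda,\mu,\nu\vdash N,\ f_\lambda>1\}.$$

**Theorem 5.1.** For $N\ge3$, a one-way protocol turns $\psi_{ABC}^{\otimes N}$ into a state held by Alice whose trace distance from $\omega_\psi$ is at most
$$\varepsilon_N=2\kappa_N+2/\sqrt{N!}=O(N^{-1/2}).$$

Applying the global tester to this state proves Theorem 1.4. For its last claim, pad $N$ until $\varepsilon_N\le1/10$, and take the majority of a constant number of runs.

### 5.1 Construction (Proof of Theorem 5.1)

In each $\mathcal V_\mu$, let $\{e_i\}$ be a real orthonormal basis and $\{\hat e_j\}$ its Fourier basis. Bob and Charlie share independent Haar unitaries $U_\mu$ on the spaces $\mathcal V_\mu$.

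1. Bob measures his label $\mu$, discards $\mathcal W_\mu$, and measures $\mathcal V_\mu$ in the basis $\{U_\mu e_i\}$.
2. Charlie measures his label $\nu$, discards $\mathcal W_\nu$, and measures $\mathcal V_\nu$ in the basis $\{\overline{U_\nu}\hat e_j\}$.
3. They send their labels and outcome vectors $u,v$. Alice applies Lemma 4.3 with $w=\sqrt{f_\mu f_\nu}\,u\otimes v$, and appends maximally mixed states as in (3).

First suppose the input is a permutation-invariant vector with no component in Alice's antisymmetric subspace. Fix $\mu,\nu$. On $\mathcal J$, Alice's label $\lambda$ equals the isotypic label of $\mathcal V_\mu\otimes\mathcal V_\nu$, which $M_w$ preserves. So we may restrict all operators to the components $\lambda\ne(1^N)$.

Put $Y=\sqrt{M_w}-I$. Since $Y^2\le(M_w-I)^2$, Lemma 5.2 gives $\|\mathbb EY^2\|\le2\kappa_N$. The identity $\mathbb EM_w=I$ gives $2\mathbb EY=-\mathbb EY^2$. Therefore
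$$\mathbb E\sqrt{M_w}\,\sigma\sqrt{M_w}-\sigma=\mathbb E\,Y\sigma Y-\tfrac12\big((\mathbb EY^2)\sigma+\sigma\,\mathbb EY^2\big).$$
The right side has trace norm at most $4\kappa_N\operatorname{tr}\sigma$. Summing over $\mu,\nu$ bounds the trace distance by $2\kappa_N$.

By Fact 2.1, Alice's antisymmetric component of $|\psi\rangle^{\otimes N}$ has weight at most $1/N!$. Removing it and renormalizing changes both the actual and the ideal output by at most $1/\sqrt{N!}$. Lemma 5.3 completes the proof. ∎

### 5.2 Variance of $M_w$

**Lemma 5.2.** On the $\lambda$-isotypic component of $\mathcal V_\mu\otimes\mathcal V_\nu$,
$$\mathbb E(M_w-I)^2\le\frac{2g(\lambda,\mu,\nu)}{f_\lambda}\,I.$$
On the trivial component, $M_w=I$.

*Proof.* The trivial component exists only when $\mu=\nu$. In that case $|\langle\bar u,v\rangle|^2=1/f_\mu$, so $\langle\Phi_\mu|M_w|\Phi_\mu\rangle=f_\mu|\langle\bar u,v\rangle|^2=1$.

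**Independent vectors.** Let $u,v$ be independent Haar vectors, for arbitrary $\mu,\nu$, and put $Q=|u\otimes v\rangle\langle u\otimes v|$. Then $M_w^2$ is the permutation average of $(f_\mu f_\nu)^2\,\mathbb E_\pi Q\pi Q\pi^{-1}$. In dimension $f$,
$$\mathbb E\,|u\rangle\langle u|Z|u\rangle\langle u|=\frac{Z+(\operatorname{tr}Z)I}{f(f+1)}.$$
It follows that
$$\mathbb EM_w^2=\frac{\mathbb E_\pi\big[(I+\chi_\mu(\pi)\pi^{-1})\otimes(I+\chi_\nu(\pi)\pi^{-1})\big]}{(1+1/f_\mu)(1+1/f_\nu)}.$$
By character orthogonality, the numerator acts on component $\lambda$ as the scalar $1+1/f_\mu+1/f_\nu+g(\lambda,\mu,\nu)/f_\lambda$. Thus, on that component,
$$\mathbb E(M_w-I)^2\le\frac{g(\lambda,\mu,\nu)}{f_\lambda}\,I. \tag{4}$$
This settles the case $\mu\ne\nu$.

**Equal labels.** Let $f=f_\mu=f_\nu$. The case $f=1$ is immediate, so assume $f\ge2$. Let $u$ be Haar, let $z$ be a Haar unit vector in $\bar u^\perp$, and put $v_t=t\bar u+\sqrt{1-t^2}\,z$.

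Up to a phase, the protocol uses $v_t$ with $t^2=1/f$. An independent Haar vector corresponds to an independent $t^2\sim\mathrm{Beta}(1,f-1)$, whose mean is also $1/f$. Let $M(t)$ be the operator built from $u$ and $v_t$. Expanding $|v_t\rangle\langle v_t|$ gives
$$M(f^{-1/2})-I=Z_0+\beta Z_1,\qquad\mathbb E_tM(t)-I=Z_0+\beta_0Z_1.$$
Here $Z_0$ and $Z_1$ are Hermitian, $Z_0$ is even in $z$, and $Z_1$ is odd in $z$. The coefficients are $\beta=\sqrt{f-1}/f$ and $\beta_0=\mathbb E\zeta$, where $\zeta=t\sqrt{1-t^2}$.

Hölder's inequality and the beta moments give
$$\beta_0^2\ge\frac{(\mathbb E\zeta^2)^3}{\mathbb E\zeta^4}=\frac{(f-1)^2(f+2)(f+3)}{2f^3(f+1)^2}\ge\frac{\beta^2}2 .$$
By the symmetry $z\mapsto-z$, we have $\mathbb E(Z_0+bZ_1)^2=\mathbb EZ_0^2+b^2\mathbb EZ_1^2$ for every real $b$. Together with operator convexity of the square, this yields
$$\mathbb E(Z_0+\beta Z_1)^2\le2\,\mathbb E(Z_0+\beta_0Z_1)^2\le2\,\mathbb E(M(t)-I)^2.$$
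Now apply (4). ∎

### 5.3 Technical Lemmas

**Lemma 5.3.** $\kappa_N=O(N^{-1/2})$.

*Proof.* Assume $N$ is large. Put $F_1=\operatorname{fix}$ and $F_2=\operatorname{fix}\cdot(\operatorname{fix}-1)$. Then $F_j$ is the character induced from the trivial representation of $\mathbb S_{N-j}$.

By Frobenius reciprocity and the branching rule, $\mathbb E_\pi\chi_\mu^2F_j=\sum_\alpha n_\alpha^2$. Here $n_\alpha$ counts the ways to reach $\alpha$ from $\mu$ by removing $j$ boxes in order. A diagram with at most $N$ boxes has at most $\sqrt{2N}$ removable corners, and $n_\alpha\le j$ for $j\le2$. Hence
$$\mathbb E_\pi\chi_\mu^2F_1\le\sqrt{2N},\qquad\mathbb E_\pi\chi_\mu^2F_2\le4N. \tag{5}$$

Suppose the first row of $\lambda$ has $N-j$ boxes, with $j\in\{1,2\}$. Then $\chi_\lambda$ is a constituent of $F_j$. By Cauchy–Schwarz and (5),
$$g(\lambda,\mu,\nu)\le\mathbb E_\pi\chi_\mu\chi_\nu F_j=O(N^{j/2}).$$
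Since $f_\lambda=\Theta(N^j)$, the claim holds for these diagrams. Transposing both $\lambda$ and $\mu$ preserves $g$, so it also holds for their transposes.

For every other $\lambda$ with $f_\lambda>1$, Fact 2.2 gives $f_\lambda\ge N^{5/2}$. Fact 2.3 with $\epsilon=1/20$ gives
$$|\chi_\lambda(\pi)|/f_\lambda\le N^{\frac52(\epsilon-\delta(\pi))}=N^{-9/8}F(\pi)^{5/4}.$$
When $\delta(\pi)<\epsilon$, this holds simply because the left side is at most one.

The function $\chi_\mu^2$ is a probability density on $\mathbb S_N$. By Cauchy–Schwarz, Jensen's inequality and (5),
$$\frac{g(\lambda,\mu,\nu)}{f_\lambda}\le N^{-9/8}\max_\mu\big(\mathbb E_\pi\chi_\mu^2F^2\big)^{5/8}=O(N^{-1/2}).\qquad∎$$

## 6 LOCC Sample Lower Bounds

### 6.1 Bipartite Mixed States

Let $P_\pm$ project onto the symmetric and antisymmetric subspaces of $\mathbb C^d\otimes\mathbb C^d$, where $d\ge2$. Put $m=d(d+1)/2$ and
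$$\sigma_p=(1-p)\frac{P_+}{m}+p\,\frac{P_-}{d^2-m}.$$

**Theorem 6.1.** Let $0<p\le1/2$. The local-unitary orbits of $\sigma_0$ and $\sigma_p$ can be distinguished globally with $O(d^4+1/p)$ samples. Distinguishing just $\sigma_0$ from $\sigma_p$ by LOCC needs at least $(d-1)/(18p^2)$ samples.

Taking $p=d^{-4}$ and $d=\Theta(N^{1/4})$ gives the exponent $9/4$ in Theorem 1.2. The two fixed states are globally distinguishable with $O(1/p)$ samples by measuring $P_-$, so the bound $O(d\,\mathsf S^2)$ is tight.

*Proof.* **Upper bound.** Measure the Schur–Weyl label of the joint system AB, and reject if it has more than $m$ rows. States of rank $m$ are never rejected.

For $\sigma_p$, apply Fact 2.1 with the antisymmetric letters ordered highest. Scan the word for one such letter, and then for the other $m$ letters in decreasing order. The expected waiting time is at most $1/p+2m^2$. By Markov's inequality, three times that many samples suffice.

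**Lower bound.** The partial transpose of $\sigma_p$ is a state. It has weight $(1-2p)/d$ on the maximally entangled vector and is uniform on the orthogonal complement. The partial transpose of an LOCC tester lies between $0$ and $I$.

So the bias from $M$ samples is at most the total variation distance between $M$ tosses of coins with parameters $(1-2p)/d$ and $1/d$. The $\chi^2$-divergence of one toss is $4p^2/(d-1)$, and it bounds the relative entropy. Pinsker's inequality gives $1/9\le2Mp^2/(d-1)$. ∎

### 6.2 Four or More Parties

**Theorem 6.2.** Fix $k\ge4$. For large $r$, some property of $k$-partite pure states, unitarily invariant on each part except A, has $\mathsf S=O(r^2)$ and $\mathsf S^{\rm LOCC}=\Omega(r^{(k+1)/2})$.

*Proof.* **The property.** Give each of the $k-1$ helpers the space $\mathbb C^r$. Let $\mathcal H$ be their joint space, of dimension $D=r^{k-1}$, and let $G$ be their group of product unitaries. Fix a small constant $\epsilon>0$. Call a tuple of unit vectors $(x_a)$ *generic* if
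$$\big|\langle x_a|W|x_b\rangle-\delta_{ab}\operatorname{tr}(W)/D\big|\le\epsilon\qquad\text{for all }W\in G\text{ and all }a,b.$$

The group $G$ has operator-norm nets of size $e^{O(r^2)}$ at any constant accuracy. For fixed $W$ and independent Haar vectors, Lévy's lemma bounds the probability of a constant deviation by $e^{-\Omega(D)}$. As $D\ge r^3$, three independent Haar vectors are generic with probability $1-o(1)$, even with $\epsilon/2$ in place of $\epsilon$.

Making two of them orthogonal to the first changes them by $o(1)$ with high probability. We can thus fix $x$ such that $(x,w,v)$ is generic with probability $1-o(1)$ for independent Haar $w,v\in x^\perp$.

Let $\mathcal H_A=\mathcal H\oplus\mathbb C|\bot\rangle$ and $p=r^{-2}$. For unit vectors $v,w\in x^\perp$, put
$$\alpha_v=\sqrt{1-p}\,|\bot\rangle+\sqrt p\,v,\qquad\phi_w=(x+w)/\sqrt2.$$
The instances are the states $\alpha_v\otimes W\phi_w$ with $W\in G$. In a yes-instance, $(x,w)$ is generic and $v=e^{i\theta}w$. In a no-instance, $(x,w,v)$ is generic.

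**Upper bound.** Fidelities with $K$ known pure states can be estimated simultaneously to constant accuracy from $O(\log K)$ samples, with probability $0.99$ [HKP20]. Using $O(r^2)$ samples, estimate the fidelity of $W\phi_w$ with $W'x$, to within $\epsilon$, for all $W'$ in an $\epsilon$-net of $G$. Choose $W'$ with the largest estimate.

By genericity, $Z=W'^\dagger W$ satisfies $|\operatorname{tr}Z|/D\ge1-O(\epsilon)$. Hence $|\langle v|Z|\phi_w\rangle|^2$ is at least $1/2-O(\epsilon)$ in a yes-instance, and at most $2\epsilon^2$ in a no-instance.

Another $O(r^2)$ samples give Alice any desired constant number of copies of $v$. Swap tests against $Z\phi_w$ then decide the property. This also shows that the two sets of instances are disjoint.

**Lower bound.** We adapt the argument of [ALL22]. Set $W=I$ and take $w$ Haar in $x^\perp$. Let $v$ be either $e^{i\theta}w$ with uniform $\theta$, or an independent Haar vector. These give a yes-instance and a no-instance, respectively, with probability $1-o(1)$.

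Put $n=D-1$, and let $\varrho_j=\mathbb E|w\rangle\langle w|^{\otimes j}$ be the normalized symmetric projector. Expand $\alpha_v^{\otimes M}\otimes\phi_w^{\otimes M}$ by the numbers $a$ and $b$ of factors $v$ and $w$. Both ensembles are invariant under separate phase changes of $v$ and $w$, so cross terms vanish.

Up to local isometries, the two ensembles therefore supply $\varrho_{a+b}$ and $\varrho_a\otimes\varrho_b$. Here $a\sim\mathrm{Bin}(M,p)$ and $b\sim\mathrm{Bin}(M,1/2)$ are independent.

Let $E,E'\ge0$ be supported on the symmetric subspaces of $a$ and $b$ factors. If $\pi\in\mathbb S_{a+b}$ moves $j$ indices from the first group to the second, then $\operatorname{tr}[(E\otimes E')\pi]$ is the overlap of the $j$-factor marginals. It is thus nonnegative. Keeping only the terms with $j=0$ gives
$$\operatorname{tr}[(E\otimes E')\varrho_{a+b}]\ge\Big(\prod_{i=0}^{b-1}\frac{n+i}{n+a+i}\Big)\operatorname{tr}[(E\otimes E')(\varrho_a\otimes\varrho_b)].$$
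The product is at least $1-ab/n$.

Apply this to the rejecting operator of an LOCC tester, which is separable between Alice and the helpers. We get
$$1/3-o(1)\le\mathbb E[ab]/n=pM^2/(2n).$$
Hence $M=\Omega(r\sqrt D)=\Omega(r^{(k+1)/2})$. ∎

## 7 Robust Tester with Additive Overhead

### 7.1 Construction (Proof of Theorem 1.6)

Let $N=\mathsf S_{c,s}(\mathcal P)$, and write $\Phi_\lambda$ for the projector onto $|\Phi_\lambda\rangle$. By [CWZ24, Sections 6.3 and 6.4], there are operators $0\le Q_\lambda\le I$ on Alice's spaces $\mathcal W_\lambda$ such that
$$\overline T=\bigoplus_\lambda\Phi_\lambda\otimes Q_\lambda\otimes I$$
is an $N$-sample $(c,s)$-tester, and
$$\widehat T=\bigoplus_\lambda\Big(\Phi_\lambda+\frac{I-\Phi_\lambda}{f_\lambda+1}\Big)\otimes Q_\lambda\otimes I$$
is one-way.

Let $\Pi$ project onto the symmetric subspace of $\mathcal H_{AB}^{\otimes N}$. Fact 2.2 gives
$$0\le\widehat T-\overline T\le\frac4{3N}(I-\Pi).$$
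Put $\eta=1-\|\rho\|$. Since $\operatorname{tr}\Pi\rho^{\otimes N}\ge(1-\eta)^N\ge1-N\eta$, the tester $\widehat T$ accepts a no-instance $\rho$ with probability at most $s+4\eta/3$.

Run $\widehat T$ together with $j=\lceil8/(3s)\rceil$ swap tests on fresh pairs of samples. Accept only if all of them accept. A swap test is one-way, because each party can measure its local swap and Alice can multiply the signs.

Pure states always pass the swap tests, so completeness is preserved. A general state passes each one with probability $(1+\operatorname{tr}\rho^2)/2\le1-\eta/2$. A no-instance is therefore accepted with probability at most
$$(s+4\eta/3)(1-\eta/2)^j\le s\exp\Big(\frac{4\eta}{3s}-\frac{j\eta}2\Big)\le s .$$

### 7.2 Necessity of the Additive Term

Let $\mathcal P^{\rm yes}$ contain all pure two-qubit states, let $\mathcal P^{\rm no}=\{I/4\}$, and take $(c,s)=(1,5/16)$.

A three-sample tester is valid exactly when $T\ge\Pi$ and $\operatorname{tr}T\le20=\operatorname{tr}\Pi$. So $\Pi$ is the only such tester. Local projections onto the label $(2,1)$ turn $\Pi$ into $\Phi_{(2,1)}\otimes I$, which is not separable. Hence
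$$\mathsf S_{1,5/16}(\mathcal P)\le3<\mathsf S^{\rm LOCC}_{1,5/16}(\mathcal P).\qquad∎$$
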